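# QUANTITATIVE CONVERGENCE THEOREMS FOR A CLASS OF FEASIBLE DIRECTIONS ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We weaken the hypotheses of the Polak–Tishyadhigama convergence theorem for algorithms with antijamming features and add iteration bounds to its conclusion. For the Polak and Zoutendijk methods with Armijo steps, we obtain a cost error $O(1/i)$ on convex or analytic problems with a compact level set and a constraint qualification. Under second order conditions, convergence is linear when a certain curvature ratio is below 1. Neither the rate $1/i$ nor the threshold 1 can be improved: for every choice of parameters, there is an open set of nondegenerate, strongly convex problems in three variables on which every nonterminating run has cost error of exact order $1/i$.

## 1. Introduction

Since the work of Zoutendijk [15], jamming in methods of feasible directions has commonly been prevented by treating as active every constraint whose slack is below a tolerance ε. Zoutendijk carries the tolerance from one iteration to the next, whereas Polak [12] resets it. Convergence theories for such ε-controlled algorithms were given by Klessig [6] and Meyer [10]. They were simplified by Polak and Tishyadhigama [13], whose Theorem (24) states that all accumulation points are solution points. That theorem gives no information on speed.

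The closest results on speed that we know are due to Pironneau and Polak [11]. Under convexity assumptions, they proved linear convergence for two modified methods and showed that a second procedure of Zoutendijk's is sublinear. For the ε-active procedure they obtained linear convergence when the solution is a vertex. Chaney [2] extended their linear rate theorems to certain nonconvex problems. Estimates of order $1/i$ for convex problems are classical (see [14], [5]), and we claim no novelty for the convex half of Theorem (7) below. Recent papers treat methods with other subproblems, proving subsequential convergence [7] or bounds on a stationarity residual [8]. The lower bounds in [1] and [4] concern the Frank–Wolfe method.

In this paper we first determine what happens to the ε-active methods when the solution need not be a vertex. Theorem (9) gives linear convergence under second order conditions, provided that the Lagrangian does not depend on the multiplier and a curvature ratio χ is less than 1. Strict complementarity is not needed. Theorem (11), which takes most of the work, gives problems with χ as close to 1 as we please on which the error is of exact order $1/i$. This holds for every nonterminating run, whatever the starting point, and it survives perturbation of the coefficients.

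We then pass to the algorithm model of [13]. Theorem (27) contains Theorem (24) of [13]: its hypotheses are strictly weaker, and it counts the iterates that lie in a compact set of nonsolutions. Theorem (29) gives a rate when the hypotheses are quantified in terms of the cost, and Theorem (11) shows that this rate is attained.

## 2. The Essential Rate Properties of ε-controlled Algorithms

Consider the problem

(1) $$\min\{f^0(z)\mid f^j(z)\le 0,\ j=1,\dots,m\},$$

with twice continuously differentiable $f^j:\mathbb R^n\to\mathbb R$ and feasible set Ω. Let $S=[-1,1]^n$. For $J\subset\{1,\dots,m\}$, the minimax theorem gives

(2) $$\theta_J(z)\triangleq\min_{h\in S}\max_{j\in J\cup\{0\}}\langle\nabla f^j(z),h\rangle=-\min_\nu\Big\|\sum_j\nu_j\nabla f^j(z)\Big\|_1,$$

where ν ranges over the probability vectors on $J\cup\{0\}$. For $z\in\Omega$, put $J(\varepsilon,z)=\{j\ge1\mid f^j(z)\ge-\varepsilon\}$ and $\theta(\varepsilon,z)=\theta_{J(\varepsilon,z)}(z)$. The set of F. John points is $\Delta=\{z\in\Omega\mid\theta(0,z)=0\}$.

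(3) **Assumption.** For the starting point $z_0$, the set $\Omega_0=\{z\in\Omega\mid f^0(z)\le f^0(z_0)\}$ is compact. At no point of $\Omega_0$ does a convex combination of the active constraint gradients vanish. ###

The second requirement is the Mangasarian–Fromovitz qualification. For convex constraints it follows from Slater's condition. The algorithm below is (7) of [13], with $p=0$ for Polak's method and $p=1$ for Zoutendijk's.

(4) **Algorithm.**

*Parameters:* $\alpha,\beta,\gamma\in(0,1)$ and $p\in\{0,1\}$.

*Step 0:* Take $z_0\in\Omega$, $\varepsilon_0>0$ and $i=0$.

*Step 1:* Stop if $z_i\in\Delta$. Otherwise let $e_i$ be the largest $e\in\{\varepsilon_i,\alpha\varepsilon_i,\alpha^2\varepsilon_i,\dots\}$ that passes the test $\theta(e,z_i)\le-e$. Put $J_i=J(e_i,z_i)$ and $\theta_i=\theta(e_i,z_i)$. Let $h_i$ be any corresponding minimizer in (2).

*Step 2:* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that $z_i+\lambda h_i\in\Omega$ and

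(5) $$f^0(z_i+\lambda h_i)-f^0(z_i)\le\gamma\lambda\theta_i .$$

*Step 3:* Put $z_{i+1}=z_i+\lambda_ih_i$. Put $\varepsilon_{i+1}=\varepsilon_0$ if $p=0$, and $\varepsilon_{i+1}=e_i$ if $p=1$. Increase $i$ by one and return to Step 1. ###

A *run* is an infinite sequence constructed by the algorithm. In Sections 2 and 3, $c$ and $C$ denote positive constants that do not depend on the iteration index and may change from line to line. We measure nonstationarity by

$$r(z)=\sup\{\varepsilon\ge0\mid\theta(\varepsilon,z)\le-\varepsilon\},$$

which is positive on $\Omega\setminus\Delta$.

(6) **Essential Properties (R).** Under Assumption (3), both methods have the following properties.

(i) $\varepsilon_{i+1}\ge e_i\ge\min\{\varepsilon_i,\alpha r(z_i)\}$.

(ii) $\|h_i\|_\infty=1$, $\lambda_i\ge ce_i$ and $f^0(z_i)-f^0(z_{i+1})\ge ce_i^2$. In particular, $e_i\to0$.

(iii) There is a $c_0>0$ with the following property. Let $z\in\Omega_0$, $\varepsilon\le c_0$ and $|\theta(\varepsilon,z)|\le c_0$. Then all minimizers ν and $h$ in (2), for $J=J(\varepsilon,z)$, satisfy $\nu_0\ge c_0$ and $\langle\nabla f^0(z),h\rangle=\theta(\varepsilon,z)$.

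(iv) Suppose that numbers $t_i>0$ satisfy $r(z_i)\ge ct_i^a$ and $t_i-t_{i+1}\ge c\min\{e_i,t_i^a\}^2$ for all large $i$. If $a=1$, then $t_i=O(1/i)$. If $a=1/2$, then $t_i\to0$ geometrically. ###

*Proof:* (i) Since $\theta(\cdot,z)$ is nondecreasing, the tolerances that pass the test form an interval containing 0. If $e_i<\varepsilon_i$, then $e_i/\alpha$ fails, so $e_i/\alpha\ge r(z_i)$.

(ii) The first claim follows from $\theta_i<0$ by homogeneity. Let $0\le\lambda\le1$. Then $f^j(z_i+\lambda h_i)$ is at most $f^j(z_i)+\lambda\theta_i+C\lambda^2$ for $j\in J_i\cup\{0\}$, and at most $-e_i+C\lambda$ for the other $j$. Since $e_i\le|\theta_i|\le C$, every $\lambda\le ce_i$ meets the requirements of Step 2. The remaining claims follow from this and (5).

(iii) If no $c_0$ gave the bound on $\nu_0$, a passage to the limit would contradict (3). Moreover, (2) gives $\sum_j\nu_j\langle\nabla f^j(z),h\rangle\ge\theta(\varepsilon,z)$, while each inner product is at most $\theta(\varepsilon,z)$. Equality therefore holds wherever $\nu_j>0$.

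(iv) The $t_i$ decrease from some index $i_0$ on. By (i) and induction, $e_i\ge\min\{\varepsilon_{i_0},\alpha ct_i^a\}$. Hence $t_i-t_{i+1}\ge ct_i^{2a}$, with a smaller $c$. This settles $a=1/2$, and for $a=1$ it gives $1/t_{i+1}-1/t_i\ge c$. ###

(7) **Theorem.** Suppose that (3) holds and that the $f^j$ are all convex or all real analytic. Then every run satisfies $f^0(z_i)-f^*=O(1/i)$, where $f^*=\lim f^0(z_i)$. In the convex case $f^*$ is the optimal value.

*Proof:* In the convex case let $z^*$ be a solution and put $g=f^0-f^0(z^*)$. Let $z\in\Omega_0$ and $r(z)<\varepsilon\le c_0$, so that $|\theta(\varepsilon,z)|<\varepsilon$. With ν as in (6)(iii), convexity gives

$$c_0g(z)-\varepsilon\le\sum_j\nu_j\big(f^j(z)-f^j(z^*)\big)\le\varepsilon\|z-z^*\|_\infty .$$

Since $\Omega_0$ is compact, it follows that $r\ge cg$ on $\Omega_0$. Now apply (6)(ii) and (6)(iv) with $t_i=g(z_i)$.

In the analytic case put $g=f^0-f^*$. It again suffices to show that $r(z_i)\ge cg(z_i)$. Suppose not, so that $r(z_i)/g(z_i)\to0$ along a convergent subsequence. Apply (6)(iii) with $\varepsilon=2r(z_i)$. We may assume that $J(\varepsilon,z_i)$ is a fixed set $J$. Let $Y$ be the semianalytic set of triples $(z,\nu,\sigma)$, with ν a probability vector on $J\cup\{0\}$, such that

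$$\nu_0\ge c_0,\quad g(z)>0,\quad |f^j(z)|\le\sigma g(z)\ \ (j\in J),\quad \|w\|_1\le\sigma g(z),$$

where $w=\sum_j\nu_j\nabla f^j(z)$. The closure of $Y$ contains a point at which $\sigma=g(z)=0$.

By the curve selection lemma [9], a point in the closure of a semianalytic set is the origin of an analytic curve that lies in the set for small parameter values $\tau>0$. Take such a curve, and let $k\ge1$ be the order to which $g$ vanishes along it. Then $w$ and the $f^j$, $j\in J$, are $O(\tau^{k+1})$. Hence

$$\nu_0\,(g\circ z)'=\langle w,z'\rangle-\sum_{j\in J}\nu_j\,(f^j\circ z)'=O(\tau^k).$$

The left side has exact order $k-1$, which is a contradiction. ###

To obtain a linear rate, we apply (6)(iv) to a different cost. Let $\hat z\in\Delta\cap\Omega_0$. A *multiplier* is a vector $\mu\ge0$, supported in $J(0,\hat z)$, such that $L_\mu=f^0+\sum_j\mu_jf^j$ is stationary at $\hat z$. Multipliers exist by (3). Put

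$$W_\mu=1+\sum_j\mu_j,\qquad T_\mu=\{v\mid\langle\nabla f^j(\hat z),v\rangle=0\text{ whenever }\mu_j>0\}.$$

When $\nabla^2f^0(\hat z)$ is positive definite on $T_\mu$, define

(8) $$\chi_\mu=\frac{1-\gamma}{W_\mu}\ \max_{0\ne v\in T_\mu}\frac{\langle v,\nabla^2L_\mu(\hat z)v\rangle}{\langle v,\nabla^2f^0(\hat z)v\rangle},$$

with $\chi_\mu=0$ if $T_\mu=\{0\}$.

(9) **Theorem.** Suppose that (3) holds and that a run converges to $\hat z\in\Delta$. Suppose that the function $L=L_\mu$ is the same for all multipliers μ. Suppose also that, for each μ, both $\nabla^2f^0(\hat z)$ and $\nabla^2L(\hat z)$ are positive definite on $T_\mu$, and $\chi_\mu<1$. Then the run converges linearly, that is, $\|z_i-\hat z\|\le Cq^i$ for some $q<1$.

*Proof:* Normalize $f^0(\hat z)=0$, so that $f^0(z_i)>0$ for all $i$. Write $d=\|z-\hat z\|$.

We first show that $r(z)\ge cd$ for $z\in\Omega_0$ near $\hat z$. This is an error bound of a familiar kind (cf. [3]). If it fails, there is a sequence of points $z\to\hat z$ with tolerances $\varepsilon>r(z)$ such that $\varepsilon=o(d)$. We may assume that $J(\varepsilon,z)=J$ is fixed and that $(z-\hat z)/d\to v$. By (6)(iii), there are bounded $\mu'_j\ge0$ with

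$$\nabla f^0(z)+\sum_{j\in J}\mu'_j\nabla f^j(z)=o(d),$$

and we may assume that $\mu'\to\mu$. For $j\in J$ we have $f^j(z)=o(d)$, so $f^j(\hat z)=0$ and $\langle\nabla f^j(\hat z),v\rangle=0$. Thus μ is a multiplier, $v\in T_\mu$, and $\langle\nabla f^j(z),v\rangle=O(d)$ for $j\in J$. Taking the inner product of the last display with $v$ gives $\langle\nabla L(z),v\rangle=o(d)$. Hence $\langle v,\nabla^2L(\hat z)v\rangle=0$, a contradiction.

Next we construct the cost. Fix a multiplier μ. For large $R$, the function $L+R\sum_j(\mu_jf^j)^2$ has a positive definite Hessian at $\hat z$. On Ω the terms $\mu_jf^j$ have one sign, so

$$\sum_j(\mu_jf^j)^2\le(f^0-L)^2=(f^0)^2+O(d^3).$$

Therefore $\Psi=L+R(f^0)^2$ satisfies $cd^2\le\Psi\le Cd^2$ on Ω near $\hat z$. Since $\nabla\Psi=O(d)$, the function $\sqrt\Psi$ is Lipschitz on that set. Put

$$\Phi_i=R'f^0(z_i)+\sqrt{\Psi(z_i)},$$

with $R'>0$ to be chosen. Then $c\|z_i-\hat z\|\le\Phi_i\le C\|z_i-\hat z\|$ for large $i$. Also $J_i\subset J(0,\hat z)$ for large $i$, because $e_i\to0$. There are two cases.

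*Case 1: $J_i$ contains the support of no multiplier.* Then $\theta_{J_i}(\hat z)<0$ by (2) and (3), so $|\theta_i|\ge c$. Thus $f^0$ decreases by at least $c\lambda_i$, while $\sqrt\Psi$ increases by at most $C\lambda_i$. For $R'$ large, $\Phi_i-\Phi_{i+1}\ge\lambda_i\ge ce_i$.

*Case 2: $J_i$ contains the support of a multiplier μ.* We fix one μ for each of the finitely many such sets. The numbers $\langle\nabla f^j(z_i),h_i\rangle$, for $j=0$ and for $\mu_j>0$, are at most $\theta_i<0$. Their combination with weights $1,\mu_j$ is $\langle\nabla L(z_i),h_i\rangle$, which tends to 0. So each of them tends to 0, as do $\theta_i$ and the distance from $h_i$ to $T_\mu$. By (6)(iii) and Taylor's theorem,

$$f^0(z_{i+1})-f^0(z_i)=\lambda_i\theta_i+\tfrac12\lambda_i^2F_i,\qquad L(z_{i+1})-L(z_i)\le W_\mu\lambda_i\theta_i+\tfrac12\lambda_i^2H_i,$$

where $F_i=\langle h_i,\nabla^2f^0(\hat z)h_i\rangle+o(1)$ and $H_i=\langle h_i,\nabla^2L(\hat z)h_i\rangle+o(1)$.

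Since $\|h_i\|_\infty=1$, there is a $\chi'<1$ such that $0<(1-\gamma)H_i\le\chi'W_\mu F_i$ for large $i$. By (5), $\lambda_iF_i/2\le(1-\gamma)|\theta_i|$. Hence

$$L(z_i)-L(z_{i+1})\ge(1-\chi')W_\mu\lambda_i|\theta_i|\ge ce_i^2 .$$

As $f^0(z_i)$ is positive and decreasing, Ψ decreases at least as much as $L$. Thus $\Phi_i-\Phi_{i+1}\ge ce_i^2/\Phi_i$.

In both cases $\Phi_i^2-\Phi_{i+1}^2\ge c\min\{e_i,\Phi_i\}^2$. Since $r(z_i)\ge c\Phi_i$, property (6)(iv) applies with $t_i=\Phi_i^2$ and $a=1/2$. ###

(10) **Corollary.** Suppose that (3) holds, that the constraints are convex, and that $\nabla^2f^0$ is everywhere positive definite. Then every run converges linearly to the solution in each of the following cases:

(a) the constraints are affine;

(b) the multiplier is unique and γ is close enough to 1.

*Proof:* By Theorem (7) and compactness, the run converges to the unique solution $\hat z$. In case (a), $\sum_j\mu_jf^j$ is the affine function with value 0 and gradient $-\nabla f^0(\hat z)$ at $\hat z$. So $L$ does not depend on μ, and $\chi_\mu\le1-\gamma$. In case (b), $\chi_\mu\to0$ as $\gamma\to1$. ###

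## 3. Problems on Which Every Run Is Slow

Let $\mathcal P$ be the finite dimensional space of triples $(f^0,f^1,f^2)$ of polynomials on $\mathbb R^3$, with $f^1$ affine and $f^0,f^2$ of degree at most two. When the multiplier is unique, we omit the subscript μ.

(11) **Theorem.** Let $\alpha,\beta,\gamma\in(0,1)$ and $1<\chi^\circ<(1+1/\beta)/2$. There is an open set $\mathcal N\subset\mathcal P$, containing a problem with $\chi=\chi^\circ$, such that every problem in $\mathcal N$ has the following properties.

(i) The functions $f^0$ and $f^2$ are strongly convex. At the solution $\hat z$ both constraints are active, with linearly independent gradients and positive multipliers.

(ii) For either value of $p$, and for all $z_0\in\Omega$ and $\varepsilon_0>0$, every run admits $c,C>0$ such that

$$c/i\le f^0(z_i)-f^0(\hat z)\le C/i\qquad\text{for all } i\ge1 .$$

(iii) The algorithm never stops if $z_0\in\Omega\setminus\{\hat z\}$ is close enough to $\hat z$. ###

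Thus $O(1/i)$ cannot be replaced by $o(1/i)$ in Theorem (7), and the bound 1 on χ cannot be raised in Theorem (9).

In the problems we construct, the tangential coordinate of the iterates repeatedly falls into an oscillation of period two, during which the cost hardly changes. The following map describes this oscillation. Put $K=2\chi^\circ$, so that $2<K<1+1/\beta$. For $x>0$, let $[x]$ be the largest number $\beta^\ell$, $\ell\in\mathbb Z$, not exceeding $x$. For $w\ne0$ define

$$F(w)=w-[K|w|]\operatorname{sgn}w .$$

Call $w$ *regular* if $w\ne0$ and $K|w|$ is not a power of β. On an interval of regular points, $F$ is a translation. Call $w$ *trapped* if its orbit $\{w,F(w),F^2(w),\dots\}$ is a finite set of regular points.

(12) **Lemma.** The trapped points form an open dense subset of $\mathbb R$.

*Proof:* If $w$ is trapped and $|t|$ is small, then $F^k(w+t)=F^k(w)+t$ for all $k$. This proves openness.

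Let λ be a power of β, and let $\lambda/K<|w|<\lambda-\lambda/K$. Then $\lambda<K|w|<\lambda/\beta$. So $F(w)$ has the opposite sign, its modulus $\lambda-|w|$ lies in the same range, and $F^2(w)=w$. Such points are therefore trapped. Consequently, every irregular point is a limit of trapped points.

Suppose that an open interval $I$ contains no trapped point. Then $I$ consists of regular points, and $[K|w|]$ has a constant value $\lambda\ge K\beta|I|$ on it. By the preceding paragraph, $|w|\ge\lambda-\lambda/K$ on $I$, and hence

$$|F(w)|\le|w|-(1-2/K)\lambda .$$

The interval $F(I)$ has the same length as $I$ and contains no trapped point, so the argument can be repeated. Then $|F^k(w)|$ decreases by at least a fixed amount at every step, which is impossible. ###

*Proof of Theorem (11):* The proof has six parts.

**(a) The problems.** Write $z=(z^1,z^2,z^3)$, and put

$$a=2z^1+3z^2+4z^3,\quad b=z^1+2z^2+3z^3,\quad u^\circ=z^2+\kappa(a-b),\quad Q=a^2+b^2+(u^\circ)^2 .$$

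The reference problem is

(13) $$f^0=a-b+MQ,\qquad f^1=-a,\qquad f^2=\eta\,(b+MBQ),$$

where $\eta=\beta/25$ and $1+B=\chi^\circ(2+1/\eta)/(1-\gamma)$. It remains to choose κ and $M$. Let

$$G=2(1+1/\eta)/\alpha,\quad N=\lceil30G/\beta\rceil,\quad h^{\rm I}=(-1,-1,-1),\quad h^{\rm II}=(-1,-\tfrac12,1).$$

Let Λ be the finite set of powers of β in the interval from $\beta^2/10$ to $3G$.

By Lemma (12) and Baire's theorem, we can choose κ so that $x-\kappa x'$ is trapped for all $x,x'$ in the countable field $\mathbb Q(\beta)$ with $x'>0$. Let $V_0=\{0\}$. Let $V_{k+1}$ be the union of the orbits of the points

$$w+\lambda u^\circ(h),\qquad w\in V_k,\quad\lambda\in\Lambda,\quad h\in\{h^{\rm I},h^{\rm II}\}.$$

We have $u^\circ(h^{\rm I})=-1-3\kappa$ and $u^\circ(h^{\rm II})=-\frac12-\frac\kappa2$. By induction, each $V_k$ with $k\ge1$ is a finite set of trapped points of the form $x-\kappa x'$ above. Choose $\xi>0$ so that all points within $2\xi$ of $V_1\cup\dots\cup V_N$ are regular. Finally, fix

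(14) $$M\ge\max\{3/(\alpha\beta\xi),\ 2G/(\alpha\xi)\}.$$

The forms $a,b,u^\circ$ are independent, so $Q$ is positive definite. Problem (13) has solution 0, multiplier $(1,1/\eta)$ and Lagrangian $L=M(1+B)Q$. Its tangent space $T$ is spanned by $v=(-\frac12,1,-\frac12)$, and $\chi=\chi^\circ$.

By the implicit function theorem, applied to the optimality conditions, (i) persists on a neighborhood $\mathcal N$ of (13). On it $\hat z$, μ, $H=\nabla^2L$ and a vector $v\in T$ with $\|v\|_\infty=1$ vary continuously. For a problem in $\mathcal N$, translate so that $\hat z=0$ and $f^0(0)=0$, and put

$$g=f^0,\quad s=-f^1,\quad y=-f^2/\eta,\quad u(z)=\frac{\langle Hz,v\rangle}{\langle Hv,v\rangle},\quad\omega=\frac{\langle Hv,v\rangle}{W}.$$

For (13) we have $u=u^\circ$ and $\omega=2M\chi^\circ/(1-\gamma)$. So we may assume that $\omega>2M$ on $\mathcal N$.

The set Ω is compact and Slater's condition holds. Theorem (7) therefore gives the upper bound in (ii), and $z_i\to0$. We write $g_i=g(z_i)$, and similarly for $s,y,u$.

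From now on we consider only iterates close to 0. The notation $x\approx x'$ means that $|x-x'|$ can be made as small as desired by taking first $\mathcal N$ small and then $z_i$ close to 0. Only finitely many such requirements will be made. Constants in $O(\cdot)$ may depend on the problem. On Ω near 0,

(15) $$g=\mu_1s+\eta\mu_2y+L,\qquad s,y\le2g,\qquad\|z\|=O(s+y+|u|),$$

where $\mu_1\approx1$, $\eta\mu_2\approx1$ and $c\|z\|^2\le L\le C\|z\|^2$. The last relation in (15) holds because $s,y,u$ are local coordinates. Since $g_{i+1}<g_i$, both $z_{i+1}$ and $\lambda_i=\|z_{i+1}-z_i\|_\infty$ are small whenever $z_i$ is.

Call the index $i$ *slow* if $J_i=\{1,2\}$, and *fast* otherwise. A fast index has *type I* if $1\notin J_i$, and *type II* if $J_i=\{1\}$.

**(b) Fast steps.** For (13), the gradients at 0 are $(1,1,1)$, $-(2,3,4)$ and $\eta(1,2,3)$. For $J=\emptyset$ and $J=\{2\}$, the unique minimizer in (2) is $h^{\rm I}$. For $J=\{1\}$ the unique minimizer is $h^{\rm II}$, with value $-\frac12$, as one sees from $\frac34\nabla f^0(0)+\frac14\nabla f^1(0)=\frac14(1,0,-1)$.

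By continuity, $\theta_J$ is bounded away from 0 near the solution for these three sets, and $h_i\approx h^{\rm I}$ or $h_i\approx h^{\rm II}$ according to the type. Hence

(16) $$\frac{(g,s,y)_{i+1}-(g,s,y)_i}{\lambda_i}\approx\begin{cases}(-3,-9,6)&\text{for type I},\\(-\frac12,\frac12,-1)&\text{for type II}.\end{cases}$$

The same estimates hold for the trial step $\lambda_i/\beta$. That step satisfies (5), so it was rejected as infeasible. Therefore $\lambda_i\ge\beta s_i/10$ for type I, where $s_i>e_i$. Likewise $\lambda_i\ge\beta y_i/2$ for type II, where $\eta y_i>e_i\ge s_i$.

Applying (15) and (16) to the slack that increases, we get $g_{i+1}\ge(g_i-g_{i+1})/2$. Thus every fast step satisfies

(17) $$\beta e_i/10\le\lambda_i\le3(g_i-g_{i+1}),\qquad g_{i+1}\ge g_i/3 .$$

After a step of type II we also have

(18) $$s_{i+1}\ge\lambda_i/3\ge\beta y_i/6>4\eta y_i>e_i .$$

**(c) Slow steps.** Write $\vartheta=\theta_{\{1,2\}}$. We claim that

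(19) $$\vartheta(z)=-\omega|u(z)|+O(\|z\|^2).$$

The mean of the three numbers $\langle\nabla f^j(z),h\rangle$, with weights $(1,\mu_1,\mu_2)/W$, is $\langle Hz,h\rangle/W$. For a minimizer $h$ all three are nonpositive, so each is $O(\|z\|)$. Hence $h=\tau v+O(\|z\|)$ with $|\tau|\le1$, and

$$\vartheta(z)\ge\tau\omega u(z)-O(\|z\|^2).$$

Conversely, $\nabla f^1-\nabla f^0$ and $\nabla f^2-\nabla f^0$ are independent at 0. So we can add a vector of size $O(\|z\|)$ to $-v\operatorname{sgn}u$ to make the three numbers equal, and then divide by a factor $1+O(\|z\|)$ to return to $S$. Their common value is then $-\omega|u|+O(\|z\|^2)$. This proves (19).

At a slow index, $s_i,\eta y_i\le e_i\le|\vartheta(z_i)|$. So (15) and (19) give $\|z_i\|=O(|u_i|)$. The lower bound on ϑ above then forces $\tau=-\operatorname{sgn}u_i+O(\|z_i\|)$. Also, $\langle\nabla f^0(z_i),h_i\rangle=\theta_i$ by (6)(iii). Since $f^0$ is quadratic, (5) is equivalent to $\lambda\le2(1-\gamma)|\theta_i|/\langle h_i,\nabla^2f^0h_i\rangle$. In summary,

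(20) $$u(h_i)=-\operatorname{sgn}u_i+O(\|z_i\|),\qquad (5)\iff\lambda\le K_i|u_i|,\quad\text{where }K_i\approx K.$$

Since $f^1$ is affine and $f^0$ is convex, a slow step also satisfies

(21) $$s_{i+1}-s_i\ge\lambda_i|\theta_i|\ge g_i-g_{i+1}>0 .$$

Now suppose that $i,\dots,k-1$ are all slow. Then $2g_k\ge s_k\ge g_i-g_k$, so $g_k\ge g_i/3$. Together with (17) and $\Delta=\{0\}$, this proves (iii).

Along the same stretch, $|u_k|\le|u_i|/\beta$. To see this, fix ζ with $1-1/K<\zeta<1/(K\beta)$. Let λ be the least power of β with $|u_i|\le\zeta\lambda$. If $j$ is slow and $|u_j|\le\zeta\lambda$, then $\lambda_j\le K_j|u_j|<\lambda/\beta$, so $\lambda_j\le\lambda$. By (20),

$$|u_{j+1}|\le\max\{|u_j|,\ (|u(h_j)|-1/K_j)\lambda_j\}\le\zeta\lambda .$$

By induction, $|u_k|\le\zeta\lambda<|u_i|/\beta$.

**(d) Division of a run into rounds.** Say that a *cut* occurs at $i$ if $e_i<\varepsilon_i$. The small tolerance $e_i/\alpha$ then fails the test, which by (b) requires $J(e_i/\alpha,z_i)=\{1,2\}$. So $s_i$, $\eta y_i$ and $|\vartheta(z_i)|$ are at most $e_i/\alpha$. By (15) and (19), at a cut

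(22) $$\|z_i\|=O(e_i),\qquad g_i\le Ge_i,\qquad|u_i|\le e_i/(\alpha M).$$

There are infinitely many fast indices, by (21) and $s_i\to0$. We single out some of them as *openings*.

For $p=1$, an opening is a fast index whose tolerance $e_i$ was not used at an earlier fast index. There are infinitely many, since $e_i\to0$. A late opening is reached, by slow steps only, from the cut that produced its tolerance. All fast indices from an opening $i$ up to, but excluding, the next opening use the tolerance $e_i$. By (17), each lowers $g$ by at least $\beta e_i/30$. Since $g_i\le Ge_i$ by (22), there are at most $N$ of them.

For $p=0$, an opening is an index of type I. Here every late index is a cut. Suppose that $i$ has type II. Then $g_i\le2y_i$, by (15), (22) and $s_i\le e_i<\eta y_i$. At the next fast index $k$, (18) and (21) give

$$s_k>4\eta y_i\ge2\eta g_k\ge\eta y_k .$$

So $k$ has type I. Thus there are infinitely many openings, with at most one fast index strictly between two consecutive ones.

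For both methods, (17), (22) and part (c) now show that consecutive late openings $i<i'$ satisfy

(23) $$g_i\le Ge_i,\qquad|u_i|\le e_i/(\alpha\beta M),\qquad g_{i'}\ge9^{-N}g_i ,$$

and that at most $N$ of the indices $i,\dots,i'-1$ are fast.

**(e) Every round is long.** Let $i<i'$ be as in (23), and let ρ be the power of β with $\beta\rho<e_i\le\rho$. We show that $i'-i>c_1/\rho$, with $c_1>0$ independent of $i$.

Let $n_j$ be the number of fast indices among $i,\dots,j-1$. We prove by induction, for $i\le j\le i+c_1/\rho$, that there is a $w_j\in V_{n_j}$ with

(24) $$|u_j/\rho-w_j|\le\frac\xi3+\frac{n_j\xi}{3N}+C_1(j-i)\rho .$$

We prove at the same time that, when $j>i$, the index $j$ is slow if $p=0$, and $e_j=e_i$ if $p=1$. In either case such a $j$ is not an opening, so $n_j\le N$ throughout.

We require $c_1\le\xi/(3C_1)$, so that the right side of (24) is at most ξ. Only this last bound enters the $O(\cdot)$ estimates below. Their constants therefore do not depend on $C_1$ or $c_1$. For $j=i$, (24) holds with $w_i=0$, by (14) and (23).

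*The tolerance at $j$.* Suppose that (24) holds at some $j>i$. Then $\xi\rho\le|u_j|=O(\rho)$ and $s_j,y_j\le2G\rho$, so $\|z_j\|=O(\rho)$. By (19) and (14),

$$|\vartheta(z_j)|\ge M\xi\rho\ge2G\rho/\alpha .$$

Since $\theta(\varepsilon,z_j)\le\vartheta(z_j)$ for every ε, we get $\alpha r(z_j)\ge2G\rho$. Now apply (6)(i). If $p=1$, then $e_j=\varepsilon_j=e_i$. If $p=0$, then $e_j\ge\min\{\varepsilon_0,2G\rho\}=2G\rho$, so $j$ is slow.

*Passing to $j+1$ when $j$ is fast.* Here $e_j=e_i$, so $\lambda_j/\rho\in\Lambda$ by (17) and (23). Put $w_{j+1}=w_j+(\lambda_j/\rho)u^\circ(h)$, with $h=h^{\rm I}$ or $h^{\rm II}$ according to the type. Then $w_{j+1}\in V_{n_j+1}$. Since $u(h_j)\approx u^\circ(h)$ and $\lambda_j/\rho\le3G$, the error in (24) grows by at most $\xi/(3N)$.

*Passing to $j+1$ when $j$ is slow.* The last fast index $k<j$ has type I. For $p=0$ this is because $k=i$. For $p=1$, a step of type II would be followed at once by a fast step, by (18). Hence (16) and (17) give

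$$y_{k+1}\ge5\lambda_k\ge\beta^2\rho/2 .$$

At each of the slow indices $k+1,\dots,j$, a step satisfying (5) has length $O(\rho)$, by (20). It is taken along a descent direction for both constraints, so it increases $s$ and lowers $y$ by at most $O(\rho^2)$. There are at most $c_1/\rho$ such indices. Hence, for $c_1$ small, every step at $j$ that satisfies (5) is feasible, and so $\lambda_j=[K_j|u_j|]$.

The point $(K_j/K)u_j/\rho$ is within $2\xi$ of $w_j$. By the choice of ξ, it follows that $\lambda_j=\rho[K|w_j|]$ and $\operatorname{sgn}u_j=\operatorname{sgn}w_j$. Put $w_{j+1}=F(w_j)\in V_{n_j}$. By (20), the error in (24) grows by $O(\rho)$. This determines $C_1$ and completes the induction.

**(f) The lower bound.** By (17), $\rho<e_i/\beta\le30g_i/\beta^2$. So (e) gives $g_i\ge c/(i'-i)$. Let $i''$ be the opening after $i'$. For $i'\le k\le i''$, (23) yields

$$g_k\ge g_{i''}\ge81^{-N}g_i\ge c/k .$$

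This covers all large $k$. The remaining $g_k$ are positive, so (ii) follows after reducing $c$. ###

## 4. A Generalization of the Polak–Tishyadhigama Convergence Theorem

Let $X$ be a closed subset of a normed space, with solution set $\Sigma\subset X$ and cost $c:X\to\mathbb R$. Let $E$ and $A$ assign to each pair $(\varepsilon,x)$ a set of tolerances and a subset of $X$, respectively. We write $B(x,R)$ for the closed ball in $X$.

(25) **Algorithm Model** ((21) in [13]). Start from $\varepsilon_0>0$ and $x_0\in X$. As long as $x_i\notin\Sigma$, select $\varepsilon_{i+1}\in E(\varepsilon_i,x_i)$ and $x_{i+1}\in A(\varepsilon_i,x_i)$. ###

A run is again an infinite sequence, so none of its points lies in Σ. Apart from a normalization of $A$ and $E$ on Σ, the known result is as follows.

(26) **Theorem** ((24) in [13]). Suppose that every $x\in X\setminus\Sigma$ satisfies the following conditions.

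(H1) The cost $c$ is bounded from below near $x$.

(H2) For each $\varepsilon>0$ there are $\delta>0$ and a neighborhood $U$ of $x$ such that $c(x'')\le c(x')-\delta$ whenever $\varepsilon'\ge\varepsilon$, $x'\in U$ and $x''\in A(\varepsilon',x')$.

(H3) There is an $\varepsilon_x>0$ such that $\varepsilon''\ge\min\{\varepsilon',\varepsilon_x\}$ whenever $x'$ is near $x$, $\varepsilon'>0$ and $\varepsilon''\in E(\varepsilon',x')$.

(H4) For all small $R>0$ and all $\tau\in(0,1)$ there is a $\sigma>0$ such that, in every run, $c(x_j)\le c(x_i)-\sigma$ whenever $x_i\in B(x,\tau R)$, $j>i$ and $x_j\notin B(x,R)$.

Then all accumulation points of a run lie in Σ. ###

Condition (H4) requires a decrease in cost for every departure from a ball. It is enough to require one when the tolerance collapses.

(27) **Theorem.** Suppose that the tolerances in every run are positive, and that every $x\in X\setminus\Sigma$ satisfies (H1), (H2) and the following condition.

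(H5) There are $\sigma,\bar\varepsilon>0$ and a neighborhood $U$ of $x$ such that, in every run, $\varepsilon_j\ge\min\{\varepsilon_i,\bar\varepsilon\}$ whenever $x_i\in U$, $j\ge i$ and $c(x_j)>c(x_i)-\sigma$.

Let $D\subset X\setminus\Sigma$ be compact. Then there are $\sigma_D,\varepsilon_D>0$ and a positive function $\delta_D$, independent of the run, with the following property. In any run that meets $D$, the indices $i$ with $x_i\in D$ fall into at most

$$1+\big(c(x_0)-\inf\nolimits_Dc\big)/\sigma_D$$

successive groups, and a group with first index $i$ has at most

$$1+\sigma_D/\delta_D(\min\{\varepsilon_i,\varepsilon_D\})$$

members. In particular, all accumulation points of a run lie in Σ.

*Proof:* By (H2), the cost decreases along every run. Finite coverings of $D$ show that $\inf_Dc>-\infty$. They also provide constants $\sigma_D,\varepsilon_D$ for (H5), and for each ε a constant $\delta_D(\varepsilon)$ for (H2), valid on all of $D$.

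Let $i$ be the first index with $x_i\in D$ that has not yet been assigned to a group. Its group consists of all $j\ge i$ with $x_j\in D$ and $c(x_j)>c(x_i)-\sigma_D$. By (H5) and (H2), the step from each member lowers the cost by at least $\delta_D(\min\{\varepsilon_i,\varepsilon_D\})$. This bounds the size of the group. The costs at the first indices of successive groups differ by at least $\sigma_D$. This bounds the number of groups.

Finally, suppose that a subsequence converges to a point outside Σ. Its terms and its limit form a compact subset of $X\setminus\Sigma$ that is visited infinitely often, which we have just excluded. ###

(28) **Remark.** Theorem (27) contains Theorem (26). Indeed, (H3) keeps the tolerances positive. Take $R$ so small that (H4) applies and (H3) holds on $B(x,R)$, and take σ from (H4) with $\tau=1/2$. If $x_i\in B(x,R/2)$ and $c(x_j)>c(x_i)-\sigma$, then $x_i,\dots,x_j\in B(x,R)$. So (H3) gives (H5), with $\bar\varepsilon=\varepsilon_x$.

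The inclusion is strict. Let $X=[0,1]^2$, $c(x)=x^1$ and $\Sigma=\{x\mid x^1=0\}$. With $e=\min\{\varepsilon,x^1\}$, put $E(\varepsilon,x)=\{e\}$ and $A(\varepsilon,x)=\{x^1-e/2\}\times[0,1]$. Then (H1) and (H2) hold, and (H5) holds with $\sigma=\bar\varepsilon=x^1/4$ and $U=B(x,x^1/2)$. But (H4) fails, because for small $\varepsilon_0$ the second coordinate can jump while the cost hardly changes. ###

The next theorem abstracts the argument behind (6)(iv). Its hypotheses are quantitative forms of (H2) and (H3), and they involve one step only.

(29) **Theorem.** Suppose that $t(x)\triangleq c(x)-c_*$ is positive on $X\setminus\Sigma$, for some constant $c_*$. Let $\varrho(t)$ and $\delta(\varepsilon,t)$ be positive functions, nondecreasing in each argument. Suppose that

(30) $$\varepsilon''\ge\min\{\varepsilon,\varrho(t(x))\},\qquad c(x'')\le c(x)-\delta(\varepsilon,t(x))$$

for all $x\notin\Sigma$, $\varepsilon>0$, $\varepsilon''\in E(\varepsilon,x)$ and $x''\in A(\varepsilon,x)$. Then every run satisfies, for all $k$,

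(31) $$k\le\int_{t(x_k)}^{t(x_0)}\frac{dt}{\delta(\min\{\varepsilon_0,\varrho(t)\},\,t)} .$$

In particular, $c(x_k)\to c_*$.

*Proof:* The numbers $t_i=t(x_i)$ decrease, so induction gives $\varepsilon_i\ge\min\{\varepsilon_0,\varrho(t_i)\}$. For $t_{i+1}\le t\le t_i$, the denominator in (31) is therefore at most $\delta(\varepsilon_i,t_i)\le t_i-t_{i+1}$. Each such interval contributes at least 1 to the integral, which proves (31). The integrand is nonincreasing, so the integral can tend to infinity only if $t_k\to0$. ###

(32) **Corollary.** Let $X$ be compact, let $c$ be continuous, and let Σ be the set of minimizers of $c$. If (H2) and (H3) hold, then $c(x_k)\to\min_Xc$, uniformly over all runs whose $\varepsilon_0$ exceeds a given positive number. Condition (H4) is not needed.

*Proof:* Put $c_*=\min_Xc$. For $t>0$ the set $\{x\mid c(x)\ge c_*+t\}$ is compact and disjoint from Σ. Let $\varrho(t)$ and $\delta(\varepsilon,t)$ be the largest constants in $(0,1]$ for which the inequalities in (H3) and (H2) hold on all of this set. They exist by a finite covering argument, and they are nondecreasing. Now apply (31). ###

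The bound (31) cannot be improved in general by more than a constant factor. Apply it to Algorithm (4) on a problem from Theorem (11), with $X=\Omega$, $\Sigma=\Delta$ and $c=f^0$. By (6)(i), (6)(ii) and the proof of Theorem (7), condition (30) holds with $\varrho(t)$ proportional to $t$ and $\delta(\varepsilon,t)$ proportional to $\min\{\varepsilon,t\}^2$. The integral in (31) is then of order $1/t(x_k)$. By Theorem (11), this is of order $k$ along every run.

## Conclusion

The convergence theorem for ε-controlled algorithms holds under a weaker multistep hypothesis, and it has a quantitative form that the Polak and Zoutendijk methods attain. For these two methods, under Assumption (3), the worst case cost error is of order $1/i$ on convex problems. It remains so under strong convexity, linear independence and strict complementarity. Under the other hypotheses of Theorem (9), linear convergence is recovered when the ratio (8) is below 1, and no larger constant will do.

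We have not decided the case $\chi=1$, and we do not claim that every problem with $\chi>1$ is slow. The results of Sections 2 and 3 concern the Armijo rule used in [13], not exact line searches.
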